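\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\sweep}{\operatorname{sweep}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On multilevel deterministic row and column methods that match the best diagonal scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed greedy deterministic row method (RGDR) of Wu, Cui and Zuo may need a number of iterations proportional to the dimension, even for a well-conditioned system. We supplement it with a pseudoinverse-free multilevel sweep. For every consistent system with $m$ equations, this multiplies their convergence factor by $1-1/(L^2\kappa_*)$ or less, where $L=1+\lceil\log_2m\rceil$ and $\kappa_*$ is the squared condition number under the best scaling of the rows. The scaling is never computed. We then construct an explicit preconditioner that competes with all diagonal scalings at once, and prove that the same sweep inverts it quickly. This yields a deterministic method that needs $\sqrt{\kappa_*}\log(1/\varepsilon)$ sequential passes over the rows and $\nnz(A)\sqrt{\kappa_*}\log(1/\varepsilon)$ flops, up to logarithmic factors, whatever the order of the rows. The corresponding results hold for column methods and least-squares problems.
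\end{abstract}

\section{Introduction}\label{sec1}
Given a real matrix $A$ without zero rows or columns, we study deterministic iterations for
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
Many row methods are instances of the Petrov--Galerkin step
\begin{equation}\label{eq:PG}
x^{+}=x+\frac{\eta^T(b-Ax)}{\|A^T\eta\|^2}A^T\eta,\qquad \eta\in\R^m .
\end{equation}
A coordinate vector $\eta$ gives the Kaczmarz step. Choosing that coordinate at random reduces the expected squared error by the factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$ \cite{SV}.

Bai and Wu \cite{BW1,BW2} restricted the choice to rows with large residuals. Chen and Huang \cite{CH} used all such rows at once in their fast deterministic block Kaczmarz method. Wu, Cui and Zuo \cite{WCZ} introduced a relaxation parameter and obtained the relaxed greedy deterministic row (RGDR) and column (RGDC) methods. Later work includes momentum variants \cite{WZW} and pathwise bounds for the greedy randomized method \cite{SHZX}. These estimates rest on the ratio $\sigma_{\min}^2(A)/\|A\|_F^2$. It is at most $1/\operatorname{rank}(A)$, and it can deteriorate when valid equations are appended to the system.

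A better benchmark is
\[
\kappa_*(A)=\inf_{D>0\ \mathrm{diagonal}}\kappa(DA),
\qquad\text{where}\quad
\kappa(A)=\frac{\sigma_{\max}^2(A)}{\sigma_{\min}^2(A)} .
\]
For instance, $\kappa_*$ is small whenever some unknown subset of the rows is well conditioned and spans the row space. Given the best $D$, conjugate gradients would need $O(\sqrt{\kappa_*}\log(1/\varepsilon))$ steps. However, the best bound known to us for finding a nearly optimal $D$ is $\widetilde O(\nnz(A)\kappa_*^{3/2})$ flops, by the randomized algorithm of Jambulapati et al.\ \cite{JLMST,JLMSST}. The deterministic search for coordinatewise step sizes in \cite{KPSH} is not accelerated and loses the square root of the dimension. The cyclic Kaczmarz method, analyzed in \cite{OZ} and tightly in \cite{YD}, is invariant under row scaling, but it can be slow even when $\kappa(A)=1$.

In this work we reach the benchmark without finding $D$. Put $L=1+\lceil\log_2m\rceil$.
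\begin{itemize}
\item[$\diamond$] One additional pass over the rows multiplies the convergence factor of RGDR by at most $1-1/(L^2\kappa_*)$ (Theorem~\ref{thm:MRGDR}).
\item[$\diamond$] An accelerated method reaches relative error $\varepsilon$ in
\[
O\big(L^{5/2}\sqrt{\kappa_*}\,\log(2L\kappa_*)\log(1/\varepsilon)\big)
\]
passes, each costing $O(\min\{mn,L\nnz(A)\})$ flops (Theorem~\ref{thm:CMR}).
\end{itemize}
Both results hold for every ordering of the rows, and neither method forms $AA^T$. To our knowledge, the second flop bound is new for deterministic methods, and the pass bound is new even if randomization is allowed. We do not claim fewer flops than randomized methods with random access to the rows: the analysis of accelerated randomized Kaczmarz \cite{LW} implies a bound of $O(m\sqrt{\kappa_*}\log(1/\varepsilon))$ sampled rows, in expectation.

Several ingredients have precedents. A line search after a cycle of projections is due to Gearhart and Koshy \cite{GK}; see also \cite{HR}. Recursive use of such searches appears in multigrid K-cycles \cite{NV}. The dyadic splitting in Lemma~\ref{lem:sweep} is the Rademacher--Menshov device, which also underlies the logarithms in the bounds of \cite{Os,OZ}. Chebyshev iteration with inexact inner solves was studied by Golub and Overton \cite{GO}. The new ingredients are the estimate for a sweep with a line search on every dyadic block, and the preconditioner of Lemma~\ref{lem:M} together with its fast inversion.

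Section~\ref{sec2} recalls RGDR and RGDC. Section~\ref{sec3} presents the new methods and their convergence theory. Section~\ref{sec4} compares them with earlier methods on explicit examples.

{\bf Notation.} We write $[m]=\{1,\dots,m\}$. The $i$-th row of $A$ is $\alpha_i^T$, the rows indexed by $I$ form $A_I$, and $G=AA^T$. The symbols $\Rg(\cdot)$, $\sigma_{\min}(\cdot)$ and $\nnz(\cdot)$ denote the range, the smallest nonzero singular value and the number of nonzero entries. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|y\|_H^2=y^THy$ for positive semidefinite $H$. A \emph{pass} reads the equations once, in their stored order or its reverse. The symbol $\widetilde O$ hides logarithmic factors. Arithmetic is exact, and $0<\varepsilon\le1/2$.

\section{The relaxed greedy deterministic row and column methods}\label{sec2}
Suppose that \eqref{eq:sys} is consistent, and let $x^*=A^\dagger b$. At an iterate $x^{(k)}$ with residual $r=b-Ax^{(k)}\ne0$, put $\psi_i=r_i^2/\|\alpha_i\|^2$.

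\medskip\noindent{\bf The RGDR method} \cite{WCZ}. {\it For a parameter $\theta\in[0,1]$, select
\[
U_k=\Big\{i\in[m]\ \Big|\ \psi_i\ge\theta\max_{l}\psi_l+(1-\theta)\frac{\|r\|^2}{\|A\|_F^2}\Big\},
\]
and apply \eqref{eq:PG} with the vector $\eta$ that equals $r$ on $U_k$ and vanishes elsewhere.}
\medskip

The RGDC method is RGDR applied to the consistent system $A^Tw=A^Tb$, with $w=Ax$. The main result of \cite{WCZ} is the following one-step estimate, together with its column counterpart.

\begin{theorem}\label{thm:old}{\rm(\cite[Theorem 3.1]{WCZ})}
An RGDR step from $x^{(k)}\in\Rg(A^T)$ multiplies the squared distance to $x^*$ by at most
\begin{equation}\label{eq:rho}
\rho_k=1-\tau_k\frac{\|A_{U_k}\|_F^2}{\|A\|_F^2}\,\frac{\sigma_{\min}^2(A)}{\sigma_{\max}^2(A_{U_k})},
\end{equation}
where $\tau_k=\theta\|A\|_F^2/\epsilon_k+1-\theta$ and $\epsilon_k=\sum_{i:\,r_i\ne0}\|\alpha_i\|^2$.
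\end{theorem}

Indeed, the step decreases the squared error by at least $\|r_{U_k}\|^2/\|A_{U_k}\|^2$. The threshold defining $U_k$ is at least $\tau_k\|r\|^2/\|A\|_F^2$, and $\|r\|\ge\sigma_{\min}(A)\|x^{(k)}-x^*\|$.

This argument uses one particular $0$--$1$ weighting of the rows. To compete with all weightings, define
\begin{equation}\label{eq:chi}
\Phi(e)=\sup_{D\ne0\ \mathrm{diagonal}}\frac{\|DAe\|^2}{\|DA\|^2},
\qquad
\chi=\chi(A)=\sup_{0\ne e\in\Rg(A^T)}\frac{\|e\|^2}{\Phi(e)} .
\end{equation}
For $D>0$ and $e\in\Rg(A^T)$ we have $\|DAe\|\ge\sigma_{\min}(DA)\|e\|$. Hence
\begin{equation}\label{eq:chain}
1\le\chi(A)\le\kappa_*(A)\le\kappa(A)\le\frac{\|A\|_F^2}{\sigma_{\min}^2(A)} .
\end{equation}
Taking $D$ with one nonzero entry shows that $\Phi(x^*-x^{(k)})\ge\max_i\psi_i$, which is the quantity behind the rate of the maximal-distance rule in \cite{Nut}. All our bounds are proved for $\chi$, and therefore hold for $\kappa_*$.

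\section{The multilevel deterministic row and column methods}\label{sec3}
Let $h=\lceil\log_2m\rceil$, so that $L=h+1$. For $0\le j\le h$, let $\mathcal P_j$ be the partition of $[m]$ into consecutive intervals of length $2^j$, the last one possibly shorter. Its members are the \emph{nodes of level $j$}. A node $I$ of level $j\ge1$ contains one or two nodes of level $j-1$, its children. When there are two, we denote the first by $I'$ and the second by $I''$, and call them siblings.

For an $m\times m$ matrix $H$, let $H_{[j]}$ be its block diagonal part with respect to $\mathcal P_j$. If $H=CC^T$, then
\begin{equation}\label{eq:block}
\|y\|_{H_{[j]}}^2=\sum_{I\in\mathcal P_j}\|C_I^Ty_I\|^2 .
\end{equation}
Our preconditioner is
\begin{equation}\label{eq:M}
M=G_{[0]}+G_{[1]}+\dots+G_{[h]} .
\end{equation}
Every term is positive semidefinite, $G_{[0]}$ is a positive diagonal matrix, and $G_{[h]}=G$. Thus $M$ is positive definite and $M\succeq G$.

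\subsection{The methods and their cost}
Let $H$ be positive semidefinite with positive diagonal.

\medskip\noindent{\bf The multilevel sweep.} {\it A call at a node $I$ maps an input $s\in\R^I$ to an output $\eta^I\in\R^I$ as follows.
\begin{enumerate}
\item If $I=\{i\}$ has level $0$, return $s/H_{ii}$.
\item If $I$ has one child, call it with input $s$ and return its output.
\item Otherwise, call $I'$ with input $s_{I'}$, and then call $I''$ with input $s_{I''}-H_{I'',I'}\eta^{I'}$. Stack the two outputs into $p\in\R^I$ and return
\[
\eta^I=\gamma_Ip,\qquad \gamma_I=\frac{p^Ts}{p^TH_{I,I}\,p},
\]
where $\gamma_I=0$ if the denominator vanishes.
\end{enumerate}
The output of the root for the input $r$ is denoted by $\sweep_H(r)$.}
\medskip

For $H=G$, this is a cyclic Kaczmarz sweep in which the correction from each dyadic block is rescaled by \eqref{eq:PG} as soon as the block is finished. It gives the multilevel RGDR method.

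\medskip\noindent{\bf The MRGDR method.} {\it Choose $x^{(0)}$ and $\theta\in[0,1]$. For $k=0,1,\dots$, while the residual is nonzero, obtain $\widehat x^{(k)}$ from $x^{(k)}$ by one RGDR step, and set
\[
x^{(k+1)}=\widehat x^{(k)}+A^T\sweep_G\big(b-A\widehat x^{(k)}\big).
\]}

The Chebyshev multilevel row method applies the sweep to $M$ instead. Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind.

\medskip\noindent{\bf The CMR method.} {\it Choose $x^{(0)}$ and an integer $K\ge2$. Put
\[
\zeta=1+3/K^2,\qquad c_j=\mathsf T_j(\zeta),\qquad t=\lceil6L^2\ln(8K^2)\rceil .
\]
For $x\in\R^n$ define $F(x)=x+A^Ty_t$, where
\begin{equation}\label{eq:inner}
y_0=0,\qquad y_{l+1}=y_l+\sweep_M(b-Ax-My_l).
\end{equation}
For $k=0,1,\dots$, set $z_0=x^{(k)}$ and $z_1=F(z_0)$, compute
\begin{equation}\label{eq:cheb}
z_{j+1}=\frac{2\zeta c_jF(z_j)-c_{j-1}z_{j-1}}{c_{j+1}},\qquad j=1,\dots,K-1,
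\end{equation}
and let $x^{(k+1)}=z_K$.}

\medskip\noindent{\bf The MRGDC and CMC methods.} {\it Apply MRGDR and CMR, respectively, to $A^Tw=A^Tb$, starting from $w^{(0)}=Ax^{(0)}$. Keep every iterate in the form $w=Ax$, so that a correction $A\xi$ of $w$ is a correction $\xi$ of $x$.}
\medskip

Neither $G$ nor $M$ has to be formed. Put $W=\min\{mn,L\nnz(A)\}$.

\begin{proposition}\label{prop:cost}
For $H\in\{G,M\}$, the vectors $\eta=\sweep_H(r)$ and $A^T\eta$ can be computed in one pass. A product $My$ can be computed in two passes. Each computation takes $O(W)$ flops and $O(m+nL)$ words of working storage. One MRGDR iteration takes three forward passes, $O(W)$ flops and $O(nL)$ words.
\end{proposition}

\begin{proof}
For a node $I$ of level $j$, let $\omega_I=1$ if $H=G$, and $\omega_I=L-j$ if $H=M$. Then $H_{ii}=\omega_{\{i\}}\|\alpha_i\|^2$ at level $0$, and $H_{I'',I'}=\omega_IA_{I''}A_{I'}^T$.

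Let each call return only the vector $a_I=A_I^T\eta^I$ and the number $\Delta_I=(\eta^I)^TH_{I,I}\eta^I=(\eta^I)^Ts$. With $\beta=\omega_Ia_{I'}^Ta_{I''}$, step 3 becomes
\begin{gather*}
p^Ts=\Delta_{I'}+\Delta_{I''}+\beta,\qquad
p^TH_{I,I}\,p=\Delta_{I'}+\Delta_{I''}+2\beta,\\
a_I=\gamma_I(a_{I'}+a_{I''}),\qquad \Delta_I=\gamma_I\,p^Ts .
\end{gather*}
Maintain a vector $u\in\R^n$, initially zero. Add $\omega_Ia_{I'}$ to it before calling $I''$, and subtract this vector afterwards. The input at the leaf $\{i\}$ is then $r_i-\alpha_i^Tu$, so each row is read once, in order.

Store each $a_I$ as a sparse vector, and combine such vectors in a work array of length $n$. A node with two children then costs $O(\min\{n,\nnz(A_I)\})$ flops. There are $m-1$ such nodes, and the nodes of one level are disjoint, so the total is $O(W)$. Only $O(L)$ vectors of length $n$ are held at any time. The entry $\eta_i$ is the output of the leaf $\{i\}$ times the factors $\gamma_I$ of its ancestors. All these products are found in $O(m)$ flops by descending the tree.

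The same recursion, with prescribed leaf outputs $y_i$ and all $\gamma_I=1$, gives $\alpha_i^Tu=\sum_{l<i}M_{il}y_l$. A backward pass gives the sums over $l>i$, and hence $My$.

In MRGDR, one pass finds the threshold, a second performs the RGDR step, and a third performs the sweep. Residual entries are computed as the rows are read. Only $A^T\eta$ is needed, so no vector of length $m$ is stored.
\end{proof}

\subsection{Convergence analyses}
The first lemma says that a sweep can make little progress only if the residual is small in a multilevel norm.

\begin{lemma}\label{lem:sweep}
Let $H=CC^T$ have positive diagonal, and let $r=Ce$. Put $\eta=\sweep_H(r)$ and $\Delta=\|C^T\eta\|^2$. Then
\begin{equation}\label{eq:pyth}
\|e-C^T\eta\|^2=\|e\|^2-\Delta ,
\end{equation}
and every $y\in\R^m$ satisfies
\begin{equation}\label{eq:cert}
|y^Tr|\le\sqrt\Delta\,\Big(\|y\|_{H_{[0]}}+\sum_{j=0}^{h-1}\|y\|_{H_{[j]}}\Big).
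\end{equation}
\end{lemma}

\begin{proof}
Let $d_I=C_I^T\eta^I$, where $\eta^I$ is the output of $I$ before any rescaling by its ancestors. Attach a vector $e_I$ to every node as follows. The root receives $e$, and an only child inherits the vector of its parent. For two children, put
\[
e_{I'}=e_I,\qquad e_{I''}=e_I-d_{I'} .
\]
Since $H_{I'',I'}\eta^{I'}=C_{I''}d_{I'}$, induction from the root shows that the input at $I$ is $C_Ie_I$.

Consequently, at a leaf $\{i\}$, the vector $d_{\{i\}}$ is the orthogonal projection of $e_{\{i\}}$ onto the span of $C_{\{i\}}^T$. At a node with two children, $d_I$ is the orthogonal projection of $e_I$ onto the span of $C_I^Tp=d_{I'}+d_{I''}$. This remains true when that sum is zero. Thus
\[
\|e_I-d_I\|^2=\|e_I\|^2-\|d_I\|^2
\]
at every node, and the root gives \eqref{eq:pyth}. Moreover,
\[
\|e_I-d_I\|^2\le\|e_I-d_{I'}-d_{I''}\|^2=\|e_I\|^2-\|d_{I'}\|^2-\|d_{I''}\|^2 .
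\]
Hence $\|d_I\|^2\ge\|d_{I'}\|^2+\|d_{I''}\|^2$, and so
\begin{equation}\label{eq:level}
\sum_{I\in\mathcal P_j}\|d_I\|^2\le\Delta\qquad(0\le j\le h).
\end{equation}

Following the path from the root to $\{i\}$ gives $e=e_{\{i\}}+\sum d_{I'}$, where the sum runs over the sibling pairs with $i\in I''$. Also $C_{\{i\}}e_{\{i\}}=C_{\{i\}}d_{\{i\}}$. Therefore
\[
y^Tr=\sum_{i=1}^m\big(C_{\{i\}}^Ty_i\big)^Td_{\{i\}}
+\sum_{j=0}^{h-1}\ \sum_{\substack{\text{siblings }I',I''\\ \text{of level }j}}\big(C_{I''}^Ty_{I''}\big)^Td_{I'} .
\]
Apply the Cauchy--Schwarz inequality to the first sum and to each inner sum. Then \eqref{eq:block} and \eqref{eq:level} give \eqref{eq:cert}.
\end{proof}

Row scalings enter through the following observation. If $D$ is diagonal and $y=D^2r$, then for every level $j$,
\begin{equation}\label{eq:test}
y^Tr=\|Dr\|^2,\qquad
\|y\|_{G_{[j]}}^2=\sum_{I\in\mathcal P_j}\big\|(DA)_I^T(Dr)_I\big\|^2\le\|DA\|^2\|Dr\|^2 .
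\end{equation}

\begin{theorem}\label{thm:MRGDR}
Let \eqref{eq:sys} be consistent, $x^{(0)}\in\Rg(A^T)$ and $\theta\in[0,1]$. The MRGDR iterates converge to $x^*=A^\dagger b$, and for $k\ge0$,
\begin{equation}\label{eq:main}
\|x^{(k+1)}-x^*\|^2\le\rho_k\Big(1-\frac1{L^2\chi(A)}\Big)\|x^{(k)}-x^*\|^2 .
\end{equation}
Here $\rho_k<1$ is the RGDR factor \eqref{eq:rho} at $x^{(k)}$, and $\chi(A)\le\kappa_*(A)$.
\end{theorem}

\begin{proof}
All iterates lie in $\Rg(A^T)$. Let $e=x^*-\widehat x^{(k)}$ and $r=Ae$, and apply Lemma~\ref{lem:sweep} with $C=A$. The bracket in \eqref{eq:cert} has $L$ terms, so \eqref{eq:test} yields
\[
\|Dr\|^2\le\sqrt\Delta\,L\,\|DA\|\,\|Dr\|
\]
for every diagonal $D$. It follows that
\begin{equation}\label{eq:gain}
\Delta\ge\frac{\Phi(e)}{L^2}\ge\frac{\|e\|^2}{L^2\chi} .
\end{equation}
By \eqref{eq:pyth}, $\|x^{(k+1)}-x^*\|^2=\|e\|^2-\Delta$. By Theorem~\ref{thm:old}, $\|e\|^2\le\rho_k\|x^{(k)}-x^*\|^2$. Together these prove \eqref{eq:main}.
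\end{proof}

The sweep is a nonlinear map, so it cannot be accelerated directly by a polynomial method. The matrix $M$ removes this obstacle. It is a linear preconditioner that is as good as any row scaling, up to the factor $L$. Moreover, summing its own block diagonal parts enlarges it by only a factor $O(L)$, which makes the sweep converge quickly on $M$ for every $A$.

\begin{lemma}\label{lem:M}
{\rm(a)} The matrix $P=A^TM^{-1}A$ satisfies
\[
\frac{\|e\|^2}{L\chi}\le e^TPe\le\|e\|^2\qquad\text{for all }e\in\Rg(A^T).
\]
{\rm(b)} For $r,y\in\R^m$, let $y^*=M^{-1}r$ and $y^+=y+\sweep_M(r-My)$. Then
\[
\|y^+-y^*\|_M^2\le\Big(1-\frac1{3L^2}\Big)\|y-y^*\|_M^2 .
\]
\end{lemma}

\begin{proof}
(a) From $M\succeq AA^T$ we get $\|M^{-1/2}A\|\le1$, which is the upper bound. Let $r=Ae$ and $y=D^2r$. By the Cauchy--Schwarz inequality and \eqref{eq:test},
\[
\|Dr\|^4=(y^Tr)^2\le(y^TMy)(r^TM^{-1}r)\le L\|DA\|^2\|Dr\|^2\;e^TPe .
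\]
Thus $e^TPe\ge\Phi(e)/L\ge\|e\|^2/(L\chi)$.

(b) The partitions are nested, so $M_{[j]}=\sum_{i=0}^hG_{[\min\{i,j\}]}$. In particular $M_{[0]}=LG_{[0]}$. Each value of $\min\{i,j\}$ is taken by at most $2L$ pairs $(i,j)$. Therefore
\begin{equation}\label{eq:self}
M_{[0]}+\sum_{j=0}^{h-1}M_{[j]}\preceq3LM .
\end{equation}
Put $v=y^*-y$. Apply Lemma~\ref{lem:sweep} with $C=M^{1/2}$ and $e=M^{1/2}v$, for which the input $Ce$ equals $r-My$. Equation \eqref{eq:pyth} reads
\[
\|y^+-y^*\|_M^2=\|v\|_M^2-\Delta .
\]
Use $v$ as the test vector in \eqref{eq:cert}. The Cauchy--Schwarz inequality and \eqref{eq:self} give
\[
\|v\|_M^4\le\Delta\,L\Big(\|v\|_{M_{[0]}}^2+\sum_{j=0}^{h-1}\|v\|_{M_{[j]}}^2\Big)\le3L^2\Delta\,\|v\|_M^2 .
\]
Hence $\Delta\ge\|v\|_M^2/(3L^2)$, as required.
\end{proof}

\begin{theorem}\label{thm:CMR}
Let \eqref{eq:sys} be consistent, $x^{(0)}\in\Rg(A^T)$ and $K\ge\sqrt{3L\chi(A)}$. The CMR iterates satisfy
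\begin{equation}\label{eq:half}
\|x^{(k+1)}-A^\dagger b\|\le\tfrac12\|x^{(k)}-A^\dagger b\|\qquad(k\ge0).
\end{equation}
For $K=\lceil\sqrt{3L\chi}\,\rceil$, the error is reduced by the factor $\varepsilon$ within
\begin{equation}\label{eq:passes}
O\Big(L^{5/2}\sqrt{\chi}\,\log(2L\chi)\,\log\frac1\varepsilon\Big)
\end{equation}
passes of $O(W)$ flops each, using $O(m+nL)$ words of working storage. In particular, the total cost is $\widetilde O(\nnz(A)\sqrt{\kappa_*(A)}\log(1/\varepsilon))$ flops.
\end{theorem}

\begin{proof}
Let $x\in\Rg(A^T)$, $e=x^*-x$ and $y^*=M^{-1}Ae$. Put $\delta=1/(8K^2)$. By Lemma~\ref{lem:M} and the choice of $t$, the iteration \eqref{eq:inner} satisfies
\[
\|y_t-y^*\|_M\le\exp\Big(-\frac{t}{6L^2}\Big)\|y^*\|_M\le\delta\sqrt{e^TPe}\le\delta\|e\| .
\]
Since $G\preceq M$, we obtain
\begin{equation}\label{eq:F}
x^*-F(x)=(I-P)e+f,\qquad f=A^T(y^*-y_t),\qquad\|f\|\le\delta\|e\| .
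\end{equation}

All vectors $z_j$ lie in $\Rg(A^T)$, which is invariant under $P$. Let $Q$ be the restriction of $\zeta(I-P)$ to this space. It is symmetric, and its spectrum lies in $[0,1]$ because
\[
\zeta\Big(1-\frac1{L\chi}\Big)\le\Big(1+\frac1{L\chi}\Big)\Big(1-\frac1{L\chi}\Big)\le1 .
\]
Put $E_j=c_j(x^*-z_j)$. We have $c_0=1$, $c_1=\zeta\le2$ and $c_{j+1}=2\zeta c_j-c_{j-1}$. Hence \eqref{eq:cheb} and \eqref{eq:F} give
\[
E_1=QE_0+g_0,\qquad E_{j+1}=2QE_j-E_{j-1}+g_j\quad(j\ge1),
\]
where $g_j\in\Rg(A^T)$ and $\|g_j\|\le4\delta\|E_j\|$ for $j\ge0$. The solution of this recurrence is
\[
E_j=\mathsf T_j(Q)E_0+\sum_{i=0}^{j-1}\mathsf U_{j-1-i}(Q)\,g_i .
\]
On $[-1,1]$ we have $|\mathsf T_j|\le1$ and $|\mathsf U_j|\le j+1$. Therefore, for $1\le j\le K$,
\[
\|E_j\|\le\|E_0\|+4\delta K^2\max_{i<j}\|E_i\|=\|E_0\|+\tfrac12\max_{i<j}\|E_i\| .
\]
By induction, $\|E_j\|\le2\|E_0\|$. The polynomial $\mathsf T_K$ is convex on $[1,\infty)$ and $\mathsf T_K'(1)=K^2$, so $c_K\ge1+K^2(\zeta-1)=4$. This proves \eqref{eq:half}.

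One outer iteration contains $Kt$ steps of \eqref{eq:inner}, and $\lceil\log_2(1/\varepsilon)\rceil$ outer iterations suffice. The cost statements now follow from Proposition~\ref{prop:cost} and \eqref{eq:chain}.
\end{proof}

For the column methods, put $L_c=1+\lceil\log_2n\rceil$ and $\chi_c=\chi(A^T)$. By \eqref{eq:chain}, $\chi_c\le\kappa(AD)$ for every positive diagonal $D$.

\begin{theorem}\label{thm:col}
Let $b\in\R^m$ and $x^{(0)}\in\R^n$ be arbitrary. The MRGDC iterates satisfy
\[
\|Ax^{(k+1)}-AA^\dagger b\|^2\le\rho_k^{c}\Big(1-\frac1{L_c^2\chi_c}\Big)\|Ax^{(k)}-AA^\dagger b\|^2 ,
\]
where $\rho_k^c$ is the RGDC factor, that is, \eqref{eq:rho} for the system $A^Tw=A^Tb$. For $K=\lceil\sqrt{3L_c\chi_c}\,\rceil$, every CMC iteration at least halves $\|Ax^{(k)}-AA^\dagger b\|$. A reduction by the factor $\varepsilon$ costs $\widetilde O(\nnz(A)\sqrt{\chi_c}\log(1/\varepsilon))$ flops. If $A$ has full column rank, both methods converge to $A^\dagger b$.
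\end{theorem}

\begin{proof}
The system $A^Tw=A^Tb$ is consistent, and its least-norm solution is $AA^\dagger b$. The starting point $Ax^{(0)}$ lies in $\Rg(A)$. Hence Theorems~\ref{thm:MRGDR} and~\ref{thm:CMR} apply with $A^T$ in place of $A$.
\end{proof}

\begin{remark}\rm
The choice of the relaxation parameter is left open in \cite{WCZ}. By \eqref{eq:gain}, a sweep from a point with residual $r$ decreases the squared error by at least
\[
\frac1{L^2}\max_{\emptyset\ne U\subseteq[m]}\frac{\|r_U\|^2}{\|A_U\|^2}.
\]
Up to $L^2$, the sweep alone therefore achieves the decrease guaranteed by Theorem~\ref{thm:old} for the best $\theta$, even if $\theta$ is chosen anew at every step. The RGDR step in MRGDR ensures that \eqref{eq:main} improves on \eqref{eq:rho} without this logarithmic loss.
\end{remark}

\begin{remark}\rm
CMR can be run without knowing $\chi$. Each iterate has the form $x^{(0)}+A^Ty$, and $y$ can be carried along. The decrease in squared error equals $2y^T(b-Ax^{(0)})-\|A^Ty\|^2$, so different runs can be compared exactly. For $s=1,2,\dots$ and each $K\in\{2,4,\dots,2^s\}$, run $2^s/K$ outer iterations from $x^{(0)}$, and keep the best point found. The relative error is at most $\varepsilon$ once $2^s\ge N:=2\sqrt{3L\chi}\,\lceil\log_2(1/\varepsilon)\rceil$. The total number of passes up to that point is $O(NL^2\log^2N)$.
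\end{remark}

\begin{remark}\rm
The results also cover a sparse positive definite system $Gy=b$ given by its entries. Write $G=AA^T$ for the analysis only, and run CMR on the coefficients $y$ of $x=A^Ty$. The matrix $M$ has the sparsity pattern of $G$. A sweep uses each entry below the diagonal once and costs $O(\nnz(G)+mL)$ flops. We thus obtain relative error $\varepsilon$ in the $G$-norm in $\widetilde O(\nnz(G)\sqrt{\kappa_*}\log(1/\varepsilon))$ flops, where $\kappa_*$ is the smallest spectral condition number of $DGD$ over positive diagonal $D$. For comparison, Jacobi scaling can leave a condition number of order $\kappa_*^2$ \cite{JLMST}.
\end{remark}

\section{Examples}\label{sec4}
The following examples are analyzed exactly. In all of them $x^{(0)}=0$. The first shows that Theorem~\ref{thm:MRGDR} cannot be obtained by a better analysis of RGDR itself.

\begin{example}\rm
Let $m=n\ge2$ and $\theta\in(0,1]$. Let $A$ be the Cholesky factor of $G=\operatorname{tridiag}(-\frac13,1,-\frac13)$, and let $b=(\frac32,1,\dots,1)^T$. The rows of $A$ have unit norm. The spectrum of $G$ lies in $[\frac13,\frac53]$, so $\kappa(A)\le5$.

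We claim that $U_k=\{k+1\}$ for $0\le k\le\theta n/8$, and that for $k\ge1$ the RGDR residual is
\[
\big(\tfrac12,\dots,\tfrac12,\,0,\,\tfrac32,\,1,\dots,1\big)^T,
\]
with $\frac32$ in position $k+1$. For such a residual, and for $b$ when $k=0$, the selection threshold is at least
\[
\tfrac94\theta+(1-\theta)(1-k/n)>1 .
\]
Hence only row $k+1$ is selected. The step annihilates that residual entry and adds $\frac12$ to its neighbors, which proves the claim by induction.

Each of these steps decreases the squared error by $\frac94$, while $\|x^*\|^2=b^TG^{-1}b\ge\frac35n$. RGDR therefore needs more than $\theta n/8$ iterations to halve the squared error. The case $\theta=\frac12$ is the method of \cite{CH}. By Theorem~\ref{thm:MRGDR}, MRGDR needs $O(\log^2n)$ iterations.
\end{example}

\begin{example}\rm
Neither Krylov methods with normalized rows nor plain cyclic sweeps have a comparable guarantee.

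Let $A$ contain $j^2$ copies of the $j$-th row of the identity matrix of order $n$, for each $j\in[n]$. Then $m=\Theta(n^3)$, all rows have unit norm, and $\kappa_*=1$. Take $x^*=(1,\dots,1)^T$. After $k$ steps of a Krylov method such as CGLS or LSQR, the error has entries $p(j^2)$, where $p$ is a polynomial of degree at most $k$ with $p(0)=1$. If $k<n$, the finite difference of order $2n$ of $p(s^2)$ vanishes, that is,
\[
\sum_{j=-n}^n(-1)^j\binom{2n}{n+j}p(j^2)=0 .
\]
Hence $\max_{j\in[n]}|p(j^2)|\ge4^{-n}\binom{2n}{n}\ge1/(2\sqrt n)$. A relative error below $1/(2n)$ thus requires $\Omega(m^{1/3})$ Krylov steps, but only $O(\log^3m)$ MRGDR iterations.

For cyclic sweeps, take the familiar rows $(\cos\frac{i\pi}m,\sin\frac{i\pi}m)$, $i\in[m]$, with $m\ge4$. Then $\kappa(A)=1$. After the first projection, each cycle multiplies the squared error by $\cos^{2m}(\pi/m)\ge1-\pi^2/m$. The multilevel sweep has factor at most $1-1/L^2$.
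\end{example}

\begin{example}\rm
The square root in \eqref{eq:passes} cannot be improved within a natural class of methods. This follows from the standard chain construction \cite{Nes}. Say that row $i$ becomes \emph{active} when it is read, provided that $b_i\ne0$ or $\alpha_i$ is not orthogonal to some active row. Consider methods whose iterates are combinations of active rows. This class contains RGDR, cyclic Kaczmarz, CGLS, MRGDR and CMR.

Given $\bar\kappa\ge4$, put $q=(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$. Let $A$ be the $n\times n$ lower bidiagonal matrix with diagonal $1$ and subdiagonal $-q$, and let $b=(1,0,\dots,0)^T$. Then $\chi\le\kappa(A)\le\bar\kappa$ and $x^*_i=q^{i-1}$. Store the odd-numbered equations before the even-numbered ones. Rows of equal parity are orthogonal, so after $k$ passes only rows $1,\dots,2k$ can be active. For $n\ge4k$, every available iterate $x$ therefore satisfies
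\[
\|x-x^*\|^2\ge\sum_{i=2k+1}^nq^{2(i-1)}\ge\tfrac12q^{4k}\|x^*\|^2 .
\]
Thus, for $\varepsilon\le1/2$ and $n$ large enough, $\Omega(\sqrt{\bar\kappa}\log(1/\varepsilon))$ passes are necessary.
\end{example}

\section{Conclusions}
Under the hypotheses of the RGDR and RGDC theorems, a multilevel sweep improves the convergence factor so that it is governed by the best diagonal scaling, with only a logarithmic dependence on the dimension. The preconditioner \eqref{eq:M} then gives the square root of that condition number, deterministically and at nearly linear cost per pass.

We do not know whether the powers of $L$ are sharp. We also make no claim about floating-point behavior or practical running times. The many inner sweeps prescribed for CMR may well be conservative, and both questions deserve further study.

\end{document}
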